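# Learning Deviations from Unsolved Problems: The Total Cost of Training Projective Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sequence of $m$ monotone inclusions, each to be solved to residual $\varepsilon$, and a family of predictors that propose deviations of norm at most $R$ from the starting point. No solved examples are given and no statistical assumption is made. Let $L^*$ be the total distance from the proposals of the best predictor in hindsight to the solution sets. We construct a deterministic projective splitting method that learns from its own separators. For an affine family with $d$ parameters, it solves all the problems in $O(m+L^*/\varepsilon+d\log(1+R/\varepsilon))$ rounds of resolvent evaluations, training included. For an arbitrary family of at most $e^b$ predictors with $1\le b\le m$, the last term becomes $m^{1/3}(bR/\varepsilon)^{2/3}$ up to a logarithm. Among deterministic methods with bounded step sizes in infinite dimension, the first bound is optimal up to constants when $d\le m$, and the second is optimal up to logarithmic factors when $b$ is at least logarithmic in $mR/\varepsilon$. Only resolvent evaluations are counted, and the constants depend on the number of operators and the step-size bounds.

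**Keywords:** Projective Splitting; Monotone Operators; Learning to Optimize; Oracle Complexity.

**2020 Mathematics Subject Classification:** 47H05; 49M27; 68Q32; 90C60.

## 1. Introduction

Given maximal monotone operators $T_1,\dots,T_n$ on a real Hilbert space $\mathcal H$, with $n\ge2$, we seek $z\in\mathcal H$ such that

$$0\in\sum_{i=1}^nT_i(z).\tag{1.1}$$

The projective splitting method of Eckstein and Svaiter [8] works with the extended solution set

$$\mathcal S=\Big\{(z,w_1,\dots,w_{n-1})\in\mathcal H^n:\ w_i\in T_iz\ \ (i<n),\ \ -\sum_{i<n}w_i\in T_nz\Big\},$$

which we assume nonempty. A *round* evaluates one resolvent of each operator. It produces pairs $(x_i,y_i)\in\operatorname{Gr}T_i$, whose *residual* is

$$\Big(\Big\|\sum_{i=1}^ny_i\Big\|^2+\sum_{i<n}\|x_i-x_n\|^2\Big)^{1/2}.\tag{1.2}$$

For resolvent methods started at distance $\delta$ from a solution, the optimal worst-case cost of reaching residual $\varepsilon$ is of order $1+\delta/\varepsilon$; see [20].

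Following [3, 21], Bello and Yusuf [5] shift the point at which a round is performed by a deviation vector. They prove weak convergence under a norm safeguard and propose that neural networks learn the deviations from data. Their application, treatment planning, supplies a natural sequence of related problems. However, training also consumes resolvent evaluations. Moreover, the distance from a prediction to $\mathcal S$ cannot be observed, because a point with a small residual can be far from every solution. This raises the question of what learning saves once its own cost is counted.

We study the following model. Problems $t=1,\dots,m$ of the form (1.1), with extended solution sets $\mathcal S_t\neq\emptyset$, arrive one at a time in an arbitrary manner. With problem $t$ comes a map $f_t:\Omega\to\mathcal H^n$ satisfying $\|f_t\|\le R$. The vector $f_t(\omega)$ is the deviation from the starting point $0$ proposed by the predictor with parameter $\omega$. For example, it may be the output of a network with weights $\omega$ on the data of patient $t$. Each problem must be solved to residual $\varepsilon$ before the next arrives. Let $N_t$ be the number of rounds spent on problem $t$, and put

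$$L^*=\inf_{\omega\in\Omega}\sum_{t=1}^m\operatorname{dist}(f_t(\omega),\mathcal S_t).$$

An optimal method that was told the best parameter in advance would guarantee $O(m+L^*/\varepsilon)$ rounds. We determine the price of not being told.

If $\Omega\subset\mathbb R^d$ is a convex body and each $f_t$ is affine, as when the last layer of a network is trained, Theorem 4.3 gives

$$\sum_tN_t\le C\Big(m+\frac{L^*}\varepsilon+d\log\Big(1+\frac R\varepsilon\Big)\Big).\tag{1.3}$$

The learning term is the cost of a single cutting-plane run in dimension $d$, however many problems there are. If the $f_t$ are arbitrary and $|\Omega|\le e^b$ with $1\le b\le m$, Theorem 4.4 gives

$$\sum_tN_t\le C\Big(m+\frac{L^*}\varepsilon+m^{1/3}\Big(\frac{bR}\varepsilon\Big)^{2/3}\log^{1/3}\frac{em}b\Big).\tag{1.4}$$

By discretization, this covers networks that are Lipschitz in their weights. Section 5 gives lower bounds for deterministic methods with bounded step sizes in infinite dimension. They match (1.3) up to constants if $d\le m$, and (1.4) up to logarithms if $R\ge\varepsilon$ and $b\ge8\log(emR/\varepsilon)$. They hold even if each problem is disclosed completely after it has been solved. Thus the price of learning is logarithmic in $1/\varepsilon$ for affine predictors and can be polynomial for nonlinear ones.

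Regret bounds for learned warm starts appear in [10, 22], where the learner has access to optimal solutions or solution sets. The works [14, 23] give generalization bounds for learned fixed-point methods. To our knowledge, none of them determines the total oracle cost of training and solving. Even if the distances were observable and of size $O(R)$, the standard exponential-weights bound [7] would give a learning term $bR/\varepsilon$.

For a single problem, it is already known that a small feasible set can improve Euclidean oracle complexity. See [6] for convex minimization, [12] for variational inequalities, and [9] for the exponent $2/3$ in matrix games. Our concern is the sequence of problems. The central step is to show that extra rounds spent on one problem are paid for by observable evidence against the predictors. Log-concave weight updates were used for robust contextual search in [19]. Other borrowed techniques are credited where they occur.

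Three restrictions apply. We count rounds and not the work of choosing the deviations, which involves finite-dimensional integration and convex minimization. We compete with predictors, not with policies that make resolvent calls of their own. Finally, our deviations are not subject to the safeguard of [5]; the complexity bounds guarantee termination.

Section 2 collects preliminary facts. Section 3 develops an abstract framework for one problem. Section 4 gives the learning algorithm and the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Write $\mathcal X=\mathcal H^n$ with the product inner product. We denote by $P_E$ the projection onto $E$ and by $G$ a standard Gaussian vector in the finite-dimensional space under consideration. Step sizes lie in $[\underline\rho,\overline\rho]\subset(0,\infty)$. The letter $C$ denotes constants depending only on $n,\underline\rho,\overline\rho$; we do not optimize them. Standard facts about monotone operators are taken from [4].

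The operator

$$M(z,w)=\Big(T_nz+\sum_{i<n}w_i\Big)\times\prod_{i<n}\big(T_i^{-1}w_i-z\big)$$

is the sum of a maximal monotone operator and a bounded skew operator. It is therefore maximal monotone, and $\operatorname{zer}M=\mathcal S$. As in [5], a round at $\hat p=(\hat z,\hat w)$ computes

$$x_i+\rho_iy_i=\hat z+\rho_i\hat w_i,\qquad y_i\in T_ix_i,\qquad \hat w_n=-\sum_{i<n}\hat w_i.$$

Choosing the deviation amounts to choosing $\hat p$.

**Lemma 2.1.** *Put $q=(x_n,y_1,\dots,y_{n-1})$ and $g=(\sum_iy_i,\,x_1-x_n,\dots,x_{n-1}-x_n)$. Then $\|g\|$ is the residual (1.2). There is $\alpha\in(0,1]$, depending only on $n,\underline\rho,\overline\rho$, such that*

$$g\in Mq,\qquad\langle\hat p-q,g\rangle\ge\alpha\max\{\|g\|^2,\|\hat p-q\|^2\}.\tag{2.1}$$

*Proof.* The inclusion is immediate. Write $\hat p-q=e=(e_0,\dots,e_{n-1})$. Then $g_0=e_0/\rho_n-\sum_{i\ge1}e_i$ and $g_i=e_0+\rho_ie_i$ for $i\ge1$. With $r=\min\{\underline\rho,1/\overline\rho\}$, we get $\langle e,g\rangle\ge r\|e\|^2$ and $\|g\|\le(1/r+\sqrt n)\|e\|$. Take $\alpha=r(1/r+\sqrt n)^{-2}$. □

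By (2.1), $\alpha\|g\|\le\|\hat p-q\|\le\|g\|/\alpha$. The *separator* $\varphi(p)=\langle p-q,g\rangle$ is nonpositive on $\operatorname{zer}M$.

Until the end of Section 3, $M$ is **any** maximal monotone operator on $\mathcal X$, and a round may return **any** pair satisfying (2.1). This generality is needed in Lemma 4.2.

**Lemma 2.2.** *Let $Y$ be a real random variable with a log-concave density.*

*(a) $\mathbb P(Y\ge\mathbb EY)\ge1/e$.*

*(b) If $\mathbb EY^2=1$ and $\mathbb EY\ge0$, then $\mathbb Ee^{-Y_+/32}\le1-2^{-11}$ and $\mathbb Ee^{-(\mathbb EY)Y/8}\le1$.*

*Proof.* Part (a), and the bound $\mathbb P(|Y|>r)\le e^{1-r}$ when $\mathbb EY^2=1$, are in [13, Section 5]. Integrating this tail bound gives $\mathbb E|Y|^3\le16$ and $\mathbb E(Y^2e^{|Y|/8})\le8$.

Since $1\le\mathbb E|Y|\,\mathbb E|Y|^3$ and $\mathbb EY\ge0$, we have $\mathbb EY_+\ge1/32$. Hence $\mathbb Ee^{-Y_+/32}\le1-2^{-10}+2^{-11}$. For $r=\mathbb EY/8\le1/8$, Taylor's formula gives $\mathbb Ee^{-rY}\le1-r\mathbb EY+4r^2\le1$. □

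**Lemma 2.3.** *If $\mathbb P(p+sG\in A)\ge1/4$, then $\mathbb P(x+sG\in A)\ge\frac1{16}e^{-\|x-p\|^2/s^2}$.*

*Proof.* The likelihood ratio of the two Gaussian laws has second moment $e^{\|x-p\|^2/s^2}$. Apply the Cauchy–Schwarz inequality. □

**Lemma 2.4** (McMullen [15]; see also [16]). *For a nonempty compact convex set $K\subset\mathbb R^j$, let $w(K)=\mathbb E\sup_{x\in K}\langle G,x\rangle$. Then*

$$(2\pi s^2)^{-j/2}\int e^{-\operatorname{dist}(p,K)^2/(2s^2)}\,dp\le e^{w(K)/s}.$$

The next lemma adapts the recursive regularization of [1]; see also [2].

**Lemma 2.5.** *Given $c\in\mathcal X$, $\gamma>0$ and $N\ge2$, there is a deterministic procedure using at most $CN$ rounds with the following property. If some $(p,h)\in\operatorname{Gr}M$ satisfies $\|c-p\|\le N\gamma$ and $\|h\|\le\gamma$, then one of these rounds has $\|g\|\le6\gamma/\alpha^2$.*

*Proof.* Let $J=\lceil\log_4N\rceil$, $\tau_j=2^j/N$ and $c_0=c$. For $j=0,\dots,J-1$, start at $\hat p=c_j$ and perform $\lceil4(\alpha\tau_j)^{-1}\log(12\cdot2^j)\rceil$ rounds, each followed by

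$$\hat p\leftarrow\hat p-\tfrac\alpha4u,\qquad u=g+\tau_j(\hat p-c_j).$$

Call the last point $c_{j+1}$. Finish with one round at $c_J$. The total is at most $CN$.

Suppose that every round has $\|g\|>6\gamma/\alpha^2$. For any $(p',h')\in\operatorname{Gr}M$ with $\|h'\|\le3\gamma$, monotonicity and (2.1) give

$$\langle g-h',\hat p-p'\rangle\ge\alpha\|g\|^2-3\gamma\|g\|/\alpha\ge\tfrac\alpha2\|g\|^2.\tag{2.2}$$

We construct $(p_j,h_j)\in\operatorname{Gr}M$ with

$$\|c_j-p_j\|\le4^{-j}N\gamma,\qquad\|h_j\|\le(3-2^{1-j})\gamma,$$

starting from $(p_0,h_0)=(p,h)$. Let $(p_{j+1},h_{j+1})$ be the graph point with $h_{j+1}=\tau_j(c_j-p_{j+1})$. The Yosida approximation of index $1/\tau_j$ is $\tau_j$-Lipschitz and has norm at most $\|h_j\|$ at $p_j$. Hence $\|h_{j+1}\|\le\|h_j\|+2^{-j}\gamma$ and $\|c_j-p_{j+1}\|\le3\gamma/\tau_j$.

During stage $j$ we have $u=g-h_{j+1}+\tau_j(\hat p-p_{j+1})$. As long as $\|\hat p-p_{j+1}\|\le3\gamma/\tau_j$, this gives $\|u\|\le\|g\|+6\gamma\le2\|g\|$. By (2.2), the update then multiplies $\|\hat p-p_{j+1}\|^2$ by at most $1-\alpha\tau_j/2$. The stage therefore divides the distance by at least $12\cdot2^j$, which completes the induction.

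At $c_J$, (2.2) gives $\frac\alpha2\|g\|^2\le\frac32\|g\|\gamma$, a contradiction. □

## 3. An Abstract Projective Splitting Framework with a Prior

A *prior of scale $s>0$* is a probability measure $\mu$ with a positive log-concave density on a finite-dimensional subspace $E_0\subset\mathcal X$, such that

$$\Psi(h)=\log\int e^{\langle h,p\rangle}d\mu(p)$$

is finite and $\Psi-\frac{s^2}2\|\cdot\|^2$ is convex. We extend $\mu$ to every finite-dimensional $E\supset E_0$ by independent $\mathcal N(0,s^2)$ coordinates. This defines $\Psi$ on all of $\mathcal X$.

Let $I=\Psi^*$ be the convex conjugate. It is the infimal convolution of $\|\cdot\|^2/(2s^2)$ with the nonnegative function $(\Psi-\frac{s^2}2\|\cdot\|^2)^*$. Therefore $I$ is finite and

$$0\le I(p+h)\le2I(p)+\|h\|^2/s^2.\tag{3.1}$$

We say that $\mu$ *covers* a nonempty set $Q\subset\mathcal X$ *at level $B$* if, for every finite-dimensional $E\supset E_0$ and Borel set $A\subset E$,

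$$\inf_{p\in Q}\mathbb P(P_Ep+sG\in A)\ge\tfrac14\quad\Longrightarrow\quad\mu(A)\ge e^{-B}.$$

---

**Algorithm 1: Projective Splitting with a Prior**

**Step 0:** Take $a\ge1$ and a prior $\mu$ of scale $s=\varepsilon\sqrt a$. Set $N=\lceil2^{58}\alpha^{-6}a\rceil$, $F=0$, $D=\mathcal X$ and $k=1$. Stop whenever a round has $\|g\|\le\varepsilon$.

**Step 1:** Let $\pi_k$ be the probability measure proportional to $\mathbf 1_De^{-F}\mu$, and let $\hat p^k$ be its mean.

**Step 2** (*trimming step*): If $I(\hat p^k)>4N$, choose $h^k$ such that $\ell_k=\langle h^k,\cdot\rangle-\Psi(h^k)$ satisfies $\ell_k(\hat p^k)>4N$. Replace $D$ by $D\cap\{\ell_k\le4N\}$ and go to Step 4.

**Step 3:** Otherwise perform a round at $\hat p^k$, obtaining $q^k,g^k,\varphi_k$. Put $\sigma_k^2=\int\varphi_k^2\,d\pi_k$.

- *Hinge step.* If $\sigma_k>2^8s\|g^k\|$, add $(\varphi_k)_+/(32\sigma_k)$ to $F$.
- *Linear step.* Otherwise put $\lambda_k=s^2\varphi_k(\hat p^k)/(8\sigma_k^2)$ and add $\lambda_k\varphi_k/s^2$ to $F$.

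**Step 4:** If $k<N$, increase $k$ by one and go to Step 1.

**Step 5:** For the hinge steps, choose $\lambda_k\in[0,s^2/(32\sigma_k)]$ such that

$$\min\Big(s^{-2}\sum\lambda_k\varphi_k+4I\Big)=\min(F+4I).\tag{3.2}$$

All sums run over the hinge and linear steps. Set $\Lambda=\sum\lambda_k$ and $c=\Lambda^{-1}\sum\lambda_kq^k$.

**Step 6:** Apply Lemma 2.5 with $c$, $N$ and $\gamma=\alpha^2\varepsilon/8$.

---

**Remark 3.1.** (i) Integrals are taken in any finite-dimensional $E$ containing $E_0$ and the vectors $g^k,h^k$ obtained so far. They do not depend on this choice. Each $\pi_k$ is log-concave. If $\mu(D)=0$ or $\Lambda=0$, the run is abandoned.

(ii) The multipliers in Step 5 exist. Since $\Psi$ is finite, $I$ grows superlinearly on $E$. Also $I(p)\ge I(P_Ep)$ and $F(p)=F(P_Ep)$. Hence $F+4I$ has a minimizer $\bar p$. Its optimality condition selects for each hinge a slope $\theta_k\in[0,1]$ with $\theta_k\varphi_k(\bar p)=\varphi_k(\bar p)_+$, such that $\bar p$ also minimizes the linearized function. Take $\lambda_k=s^2\theta_k/(32\sigma_k)$.

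For the rest of this section, assume that $\mu$ covers a subset $Q$ of $\operatorname{zer}M$ at level $B=9a$, and that the run does not stop before Step 6. At any moment, let $N_{\rm h}$ and $N_{\rm tr}$ count the hinge and trimming steps so far, and put

$$Z=\int_De^{-F}d\mu,\qquad A=\{F\le2^{-12}N_{\rm h}\}\cap\bigcap_k\{\ell_k\le3N\}\subset D.$$

**Lemma 3.2.** *At every moment,*

$$Z\le e^{-2^{-11}(N_{\rm h}+N_{\rm tr})},\qquad\mu(A)\ge e^{-B-1},\qquad N_{\rm h}+N_{\rm tr}\le N/2.$$

*The run is not abandoned, and $\Lambda\ge2^{-20}\alpha N$.*

*Proof.* Initially $Z=1$. By Lemma 2.2(a), a trimming step multiplies $Z$ by at most $1-1/e$. Apply Lemma 2.2(b) to $Y=\varphi_k/\sigma_k$ under $\pi_k$. A hinge step multiplies $Z$ by at most $1-2^{-11}$, and a linear step does not increase it. This proves the first inequality.

Let $p\in Q$ and $X=P_Ep+sG$. Then $\varphi_k(X)\le s\langle g^k,G\rangle$. The sum of the linear terms of $F(X)$ is thus nonpositive with probability at least $1/2$. Each hinge term has expectation at most $s\|g^k\|/(64\sigma_k)\le2^{-14}$. By Markov's inequality, their sum is at most $2^{-12}N_{\rm h}$ with probability at least $3/4$. The covering assumption now gives

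$$\mu\{F\le2^{-12}N_{\rm h}\}\ge e^{-B}.$$

Since $\int e^{\ell_k}d\mu=1$, we obtain $\mu(A)\ge e^{-B}-Ne^{-3N}\ge e^{-B-1}$.

It follows that $Z\ge e^{-2^{-12}N_{\rm h}-B-1}$, so $N_{\rm h}+N_{\rm tr}\le2^{12}(B+1)\le N/2$. At least $N/2$ of the $N$ steps are therefore linear. For each of them, (2.1) gives $\lambda_k\ge2^{-19}\alpha$. □

**Lemma 3.3.** *After the $N$ steps, $-F(p)\le4(N+I(p))$ for every $p\in\mathcal X$.*

*Proof.* Let $E'$ be the span of the $g^k$ and $h^k$, so that $\dim E'\le N$. The functions $F$ and $\ell_k$ depend only on the projection onto $E'$. We may therefore compute $Z$ and $\mu(A)$ with the marginal of $\mu$ on $E'$. By Prékopa's theorem, this marginal has density $e^{-V}$ with $V$ finite and convex. Let $V_0=V(x_0)$ be its minimum and put $p'=P_{E'}p$.

For $h\in\frac12\partial V(p')$, convexity gives

$$
\begin{aligned}
e^{-I(p)}&\le\int_{E'}e^{\langle h,x-p'\rangle-V(x)}dx
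\le e^{-(V(p')-V_0)/2}\int_{E'}e^{-(V(x)+V_0)/2}dx\\
&\le e^{-(V(p')-V_0)/2}\int_{E'}e^{-V((x+x_0)/2)}dx\le2^Ne^{-(V(p')-V_0)/2}.
\end{aligned}
$$

Hence $V(p')-V_0\le2(N+I(p))$.

Put $\eta=N/(2(N+I(p)))\le1/2$. For $y\in A\cap E'$, let $x=\eta p'+(1-\eta)y$. Since $\ell_k\le I$, we have $\ell_k(x)\le\eta I(p)+3N\le4N$, so $x\in D$. Moreover,

$$F(x)\le\eta F(p)+2^{-12}N_{\rm h},\qquad V(x)\le V(y)+\eta(V(p')-V_0)\le V(y)+N.$$

Integrating over these points $x$ yields

$$Z\ge2^{-N}e^{-\eta F(p)-2^{-12}N_{\rm h}-N}\mu(A).$$

By Lemma 3.2, $-\eta F(p)\le N\log2+N+B+1\le2N$. Divide by $\eta$. □

**Proposition 3.4.** *Algorithm 1 always uses at most $Ca$ rounds. If $\mu$ covers a subset of $\operatorname{zer}M$ at level $9a$, one of these rounds has $\|g\|\le\varepsilon$.*

*Proof.* The count is immediate. For the second claim, suppose that Step 6 is reached. By (3.2) and Lemma 3.3,

$$\sum\lambda_k\langle g^k,q^k-p\rangle\le4s^2(N+I(p))\qquad(p\in\mathcal X).\tag{3.3}$$

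Let $\hat c=\Lambda^{-1}\sum\lambda_k\hat p^k$. By Step 2 and convexity, $I(\hat c)\le4N$. At a linear step, $\alpha\|g^k\|^2\le\varphi_k(\hat p^k)\le\sigma_k\le2^8s\|g^k\|$, so $\|\hat p^k-q^k\|\le2^8s/\alpha^2$. At a hinge step, $\lambda_k\|\hat p^k-q^k\|\le2^{-13}s/\alpha$. Lemma 3.2 gives

$$\|c-\hat c\|\le(2^8+2^6)s/\alpha^2\le s\sqrt N.$$

By (3.1), the right side of (3.3) is thus at most $44s^2N+8\|p-c\|^2$.

By Minty's theorem, there is $(p,h)\in\operatorname{Gr}M$ with $c=p+2^{-24}\alpha Nh$. For this $p$, monotonicity bounds the left side of (3.3) from below by

$$\Lambda\langle h,c-p\rangle\ge16\|c-p\|^2.$$

Hence $\|c-p\|\le3s\sqrt N$. The choice of $N$ gives $\|h\|\le2^{26}s/(\alpha\sqrt N)\le\gamma$, and then $\|c-p\|\le N\gamma$. Lemma 2.5 produces a residual at most $6\gamma/\alpha^2\le\varepsilon$. □

## 4. A General Projective Splitting Framework with Learned Deviations

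We return to the sequence of problems and treat two cases. In both, $\nu_1$ is the uniform probability measure on $\Omega$.

**(A)** $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior, and every $f_t$ is affine. Put $a_0=\kappa=1$.

**(B)** $|\Omega|\le e^b$, where $1\le b\le m$. Put

$$u=\frac bm,\qquad a_0=\max\Big\{1,\Big(\frac{Ru\sqrt{\log(e/u)}}\varepsilon\Big)^{2/3}\Big\},\qquad\kappa=\frac{a_0}u.$$

Let $\nu_t$ be a probability measure on $\Omega$, log-concave in case (A), and let $X=f_t(\omega)$ with $\omega\sim\nu_t$. For a nonempty closed convex set $Q\subset\mathcal X$, define

$$\Gamma_t(Q)=-\kappa\log\mathbb E\exp\Big(-\frac{\operatorname{dist}(X,Q)}{\kappa\varepsilon}\Big)\ge0.$$

For $a\ge a_0$ and $s=\varepsilon\sqrt a$, we define a measure $\mu_{t,a}$ on $E_0=\operatorname{span}f_t(\Omega)$. In case (A), it is the law of $X+sG$, with $G$ independent of $X$. In case (B), its density is proportional to $\exp(-\operatorname{dist}(p,K_{a/\kappa})^2/(2s^2))$, where

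$$K_\beta=\{\mathbb E(\xi X):\ 0\le\xi\le e^\beta,\ \mathbb E\xi=1\}.$$

The compact convex sets $K_\beta$ are the zonoid trimmed regions of [11].

**Lemma 4.1.** *The measure $\mu_{t,a}$ is a prior of scale $s$. If $\Gamma_t(Q)\le a$, it covers $Q$ at level $9a$.*

*Proof. Case (A).* Affine images and convolutions preserve log-concavity. The function $\Psi-\frac{s^2}2\|\cdot\|^2$ is the logarithmic Laplace transform of the bounded vector $X$, so it is finite and convex.

If $\Gamma_t(Q)\le a$, then

$$\mathbb P(\operatorname{dist}(X,Q)\le2a\varepsilon)\ge e^{-a}-e^{-2a}\ge e^{-2a}.$$

Let $A$ satisfy the premise in the definition of covering. On the event above, apply Lemma 2.3 to the points $X$ and $P_EP_QX$. This gives $\mu_{t,a}(A)\ge e^{-2a}e^{-4a}/16\ge e^{-9a}$.

*Case (B).* The density is positive and log-concave, with Gaussian tails. Its tilt by $e^{\langle h_0,\cdot\rangle}$ has a density $e^{-U}$ for which $\nabla U$ is $s^{-2}$-Lipschitz and has mean zero. Translating the integration variable by $v$ and using Jensen's inequality gives

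$$\Psi(h_0+h)-\Psi(h_0)\ge\langle h,\nabla\Psi(h_0)+v\rangle-\|v\|^2/(2s^2).$$

The choice $v=s^2h$ shows that $\Psi$ is $s^2$-strongly convex.

We next bound $w(K_\beta)$. An admissible $\xi$ satisfies $\mathbb E(\xi\log\xi)\le\beta$. For $r>0$, the entropy inequality gives

$$\langle G,\mathbb E(\xi X)\rangle\le r^{-1}\big(\beta+\log\mathbb E_Xe^{r\langle G,X\rangle}\big).$$

Taking the supremum over $\xi$ and then the expectation gives $w(K_\beta)\le\beta/r+rR^2/2$. Hence $w(K_\beta)\le R\sqrt{2\beta}$.

For $\beta\le1$, write $\xi=e^\beta-(e^\beta-1)\xi'$. Then $\mathbb E\xi'=1$ and $0\le\xi'\le(1-e^{-\beta})^{-1}\le e/\beta$. Therefore $w(K_\beta)\le2\beta R\sqrt{2\log(e/\beta)}$. Together, the two bounds give

$$w(K_\beta)\le3R\beta\sqrt{\log(e/u)}\qquad(\beta\ge u).$$

For $\beta=a/\kappa=ua/a_0$, the right side is at most $3\varepsilon a\sqrt{a_0}\le3as$.

Now suppose that $\Gamma_t(Q)\le a$. Put $Y=\operatorname{dist}(X,Q)/(\kappa\varepsilon)$ and $\xi=e^{-Y}/\mathbb Ee^{-Y}$. Since $\mathbb Ee^{-Y}\ge e^{-\beta}$, we have $\xi\le e^\beta$, so $x=\mathbb E(\xi X)\in K_\beta$. Also $\mathbb E(\xi\log\xi)\ge0$ gives $\mathbb E(\xi Y)\le\beta$. By convexity, $\operatorname{dist}(x,Q)\le a\varepsilon$.

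By Lemma 2.4, $\mu_{t,a}$ dominates $e^{-3a}$ times the law of $x+sG$. For $A$ as before, Lemma 2.3 gives $\mu_{t,a}(A)\ge e^{-3a}e^{-a}/16\ge e^{-9a}$. □

---

**Algorithm 2: Projective Splitting with Learned Deviations**

**Step 0:** Set $t=1$.

**Step 1:** On problem $t$, run Algorithm 1 with the prior $\mu_{t,a}$ for $a=a_0,2a_0,4a_0,\dots$, until a round has residual at most $\varepsilon$. Return the pairs $(x_i,y_i)$ of that round.

**Step 2:** Let $Q_t$ be the intersection of the half-spaces $\{\varphi\le0\}$ from all rounds performed on problem $t$.

**Step 3:** Set

$$d\nu_{t+1}(\omega)\propto\exp\Big(-\frac{\operatorname{dist}(f_t(\omega),Q_t)}{\kappa\varepsilon}\Big)d\nu_t(\omega).$$

Increase $t$ by one and go to Step 1.

---

In case (A), Step 3 preserves log-concavity. Step 1 terminates by Proposition 3.4 and Lemma 4.1, since $\Gamma_t(\mathcal S_t)<\infty$.

The polyhedron $Q_t$ contains $\mathcal S_t$ and may be much larger. The next lemma shows that it nevertheless accounts for all the work done.

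**Lemma 4.2.** *We have $N_t\le C(a_0+\Gamma_t(Q_t))$. Consequently,*

$$\sum_{t=1}^mN_t\le C\Big(ma_0-\kappa\log\int\exp\Big(-\frac1{\kappa\varepsilon}\sum_{t=1}^m\operatorname{dist}(f_t(\omega),\mathcal S_t)\Big)d\nu_1(\omega)\Big).\tag{4.1}$$

*Proof.* Let $a$ be the last value used in Step 1. Summing a geometric series gives $N_t\le Ca$. If $a=a_0$, the first claim follows. Otherwise the run with $a/2$ failed.

Consider the set consisting of $Q_t\times\{0\}$ and all pairs $(q,g)$ returned on problem $t$. By the definition of $Q_t$, this set is monotone. Extend it to a maximal monotone operator $M'$. Then $Q_t\subset\operatorname{zer}M'$, and the failed run is also a run of Algorithm 1 for $M'$ whose answers satisfy (2.1).

If $\Gamma_t(Q_t)\le a/2$, Lemma 4.1 and Proposition 3.4, applied to $M'$, would show that this run succeeded. Hence $a<2\Gamma_t(Q_t)$, which proves the first claim.

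The normalizing constants in Step 3 telescope:

$$\sum_t\Gamma_t(Q_t)=-\kappa\log\int\exp\Big(-\frac1{\kappa\varepsilon}\sum_t\operatorname{dist}(f_t(\omega),Q_t)\Big)d\nu_1(\omega).$$

Since $\mathcal S_t\subset Q_t$, (4.1) follows. □

**Theorem 4.3.** *In case (A), for every sequence of problems with $\mathcal S_t\ne\emptyset$ and $\|f_t\|\le R$, Algorithm 2 solves each problem to residual $\varepsilon$ and satisfies (1.3). It does not need to know $m$, $R$ or $L^*$.*

*Proof.* Fix $\omega\in\Omega$ and put $\eta=\varepsilon/(\varepsilon+R)$. The set $(1-\eta)\omega+\eta\Omega$ has $\nu_1$-measure $\eta^d$. On this set, each $f_t$ differs from $f_t(\omega)$ by at most $2R\eta\le2\varepsilon$. Restricting the integral in (4.1) to it gives

$$\sum_tN_t\le C\Big(3m+\frac1\varepsilon\sum_t\operatorname{dist}(f_t(\omega),\mathcal S_t)+d\log(1+R/\varepsilon)\Big).$$

Minimize over $\omega$. □

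**Theorem 4.4.** *In case (B), with $m$, $b$ and $R$ known, for every sequence of problems with $\mathcal S_t\ne\emptyset$ and $\|f_t\|\le R$, Algorithm 2 solves each problem to residual $\varepsilon$ and satisfies (1.4).*

*Proof.* Keep only a best parameter in the integral in (4.1). This gives $\sum_tN_t\le C(ma_0+L^*/\varepsilon+\kappa b)$. Since $\kappa b=ma_0$, the definition of $a_0$ gives (1.4). □

**Corollary 4.5.** *Let $\Omega=[0,1]^d$. Suppose that each $f_t$ is bounded by $R$ and $H$-Lipschitz for the maximum norm. If $b=d\log(3+H/\varepsilon)\le m$, then Algorithm 2, applied to a grid, satisfies (1.4) with $L^*$ taken over all of $\Omega$.*

*Proof.* There is an $\varepsilon/H$-net of $\Omega$ with at most $e^b$ points. Restricting to it increases $L^*$ by at most $m\varepsilon$. □

## 5. Lower Bounds

Let $\mathcal H$ be infinite-dimensional. A *learner* is any deterministic method which, in each round, evaluates one resolvent of each $T_i$, at arbitrary points and with steps in $(0,\overline\rho]$. It solves a problem by exhibiting pairs obtained from these evaluations with residual at most $\varepsilon$. Any other graph pairs can be obtained in one additional round. The learner may know all the $f_t$ in advance, and it may be shown the operators of each problem after solving it.

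We take $T_1=\dots=T_{n-1}=0$ and $T_n=T$. Then $\mathcal S=\operatorname{zer}T\times\{0\}$, and the residual is at least $\|y_n\|$. We identify $v\in\mathcal H$ with $(v,0,\dots,0)$.

The next lemma uses adaptively chosen orthogonal directions, as in [17]. The difficulty in part (b) is to keep most members of a prescribed finite set exact solutions.

**Lemma 5.1.** *Fix a learner, its past history, and an integer $N\ge1$.*

*(a) For every $\tau>0$, there is a maximal monotone $T$ with a zero of norm at most $\tau$ such that the first $N$ rounds have $\|y_n\|\ge\tau/(6\overline\rho N)$.*

*(b) Let $e_1,\dots,e_D$ be orthonormal, with $D\ge2$, and let $J\subset\{1,\dots,D\}$. There are a maximal monotone $T$ and a set $J'\subset J$ with $|J\setminus J'|\le9N\log(2D)$ such that $Re_j\in\operatorname{zer}T$ for all $j\in J'$, and the first $N$ rounds have*

$$\|y_n\|\ge\frac R{11\,\overline\rho D\sqrt N}.$$

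*Proof. A model operator.* Put $\theta=1/(2\overline\rho N)$ and $\psi_*(x)=\tau\sqrt{2\theta}\,e^{-\theta x}\in L^2(0,\infty)$, so that $\|\psi_*\|=\tau$. On $\{\psi\in H^1(0,\infty):\psi(0)=\psi_*(0)\}$, define $\mathcal A\psi=\psi'+\theta\psi$. Integration by parts shows that $\mathcal A$ is $\theta$-strongly monotone. Also $\mathcal A\psi_*=0$.

For steps $\rho_1,\rho_2,\dots$, let $W_k$ be the $k$-dimensional kernel of $\prod_{i\le k}(\frac d{dx}+\theta+1/\rho_i)$, with $W_0=\{0\}$. If $\chi\in W_{k-1}$, the solution of $\psi+\rho_k\mathcal A\psi=\chi$ lies in $W_k$, and so does $\mathcal A\psi$. The classical Müntz distance formula gives

$$\operatorname{dist}(\psi_*,W_k)=\tau\prod_{i\le k}(1+2\theta\rho_i)^{-1}.\tag{5.1}$$

Indeed, the Laplace transform maps $W_k^\perp$ onto the Hardy space of the right half-plane multiplied by the Blaschke product with zeros $\theta+1/\rho_i$. It maps $\psi_*$ to a multiple of the reproducing kernel at $\theta$, and the product in (5.1) is the modulus of that Blaschke product at $\theta$.

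Let $o_k$ be a unit vector spanning $W_k\ominus W_{k-1}$, and put $c_k=\langle\psi_*,o_k\rangle$. For $k\le N$, (5.1) and strong monotonicity give

$$c_k^2\le4\theta\rho_k\tau^2\le\frac{2\tau^2}N,\qquad\|\mathcal A\psi\|\ge\frac{\theta\tau}e\quad(\psi\in W_k\cap\operatorname{dom}\mathcal A).\tag{5.2}$$

*The answers.* When the learner queries $T$ at $\zeta_k$ with step $\rho_k$, choose a unit vector $u_k$ orthogonal to $\zeta_1,\dots,\zeta_k,u_1,\dots,u_{k-1}$. Let $U:W_N\to\mathcal H$ be the isometry with $Uo_k=u_k$. The vector

$$U^*\zeta_k=\sum_{i<k}\langle\zeta_k,u_i\rangle o_i$$

is known at time $k$. Solve $\psi_k+\rho_k\mathcal A\psi_k=U^*\zeta_k$ and answer

$$y^k=U\mathcal A\psi_k,\qquad x^k=\zeta_k-\rho_ky^k.$$

Then $U^*x^k=\psi_k$, so the pairs $(x^k,y^k)$ are mutually monotone. If $v$ satisfies

$$\langle u_k,v\rangle=c_k\qquad(k=1,\dots,N),\tag{5.3}$$

then $\langle y^k,x^k-v\rangle=\langle\mathcal A\psi_k,\psi_k-\psi_*\rangle\ge0$. The answers, together with all such pairs $(v,0)$, therefore extend to a maximal monotone operator $T$. By (5.2), $\|y^k\|\ge\tau/(2e\overline\rho N)$. The choice $v=\sum_kc_ku_k$ proves (a).

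*The choice of $u_k$ in (b).* Take $\tau=R\sqrt N/(2D)$. Identify $\operatorname{span}\{e_j\}$ with $\mathbb R^D$. Let $L\subset\mathbb R^D$ be spanned by the projections of $\zeta_1,\dots,\zeta_k,u_1,\dots,u_{k-1}$.

We maintain a set $\Delta$ of discarded indices, initially the complement of $J$, and write $P_\Delta$ for the coordinate projection. Before choosing $u_k$, repeat the following as long as possible. If a unit vector $x\in L$ has $\|P_\Delta x\|^2<1/D$, add to $\Delta$ an index $j\notin\Delta$ with $x_j^2\ge1/(2D)$.

To count these additions, consider the operator $\Sigma=P_LP_\Delta|_L+D^{-1}\mathrm{Id}$ on $L$. With $v=P_Le_j$, an addition multiplies $\det\Sigma$ by

$$1+\langle\Sigma^{-1}v,v\rangle\ge1+\frac{x_j^2}{\langle\Sigma x,x\rangle}\ge\frac54.$$

Enlarging $L$ by one dimension multiplies the determinant by a Schur complement, which is at least $1/D$. The determinant starts at $1$ and never exceeds $2^{\dim L}$, and $\dim L\le2N$. Hence there are at most $2N\log(2D)/\log(5/4)\le9N\log(2D)$ additions in total.

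After the additions at time $k$, every $x\in L$ satisfies

$$\Big|\sum_{j\notin\Delta}x_j\Big|\le\sqrt D\|x\|\le D\|P_\Delta x\|.$$

This functional is thus represented on $L$ by a vector $r'$ supported on $\Delta$, with $\|r'\|\le D$. The vector $r=\sum_{j\notin\Delta}e_j-r'$ is orthogonal to $L$, equals $1$ off $\Delta$, and has norm at most $\sqrt2D$.

By (5.2), $\|c_kr/R\|\le1$. Complete $c_kr/R$ to a unit vector $u_k$ by adding a vector orthogonal to all $e_j$, all queries so far, and all earlier $u_i$. This $u_k$ has the required orthogonality. Every index $j$ that is never discarded gives a vector $v=Re_j$ satisfying (5.3). Since $4e<11$, (b) follows. □

**Theorem 5.2.** *Let $1\le d\le m$, $R\ge\varepsilon$ and $\delta\ge0$. There is $c>0$, depending only on $\overline\rho$, for which the following hold.*

*(a) There is an affine family on $\Omega=[-1,1]^d$, bounded by $R$, such that every learner has a sequence of problems with $L^*\le\delta$ and*

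$$\sum_tN_t\ge c\Big(m+\frac\delta\varepsilon+d\log\Big(1+\frac R\varepsilon\Big)\Big).$$

*(b) Put $\ell=\log(emR/\varepsilon)$. There is a family bounded by $R$, with $\log|\Omega|\le8d\ell$, such that every learner has a sequence of problems with $L^*=0$ and*

$$\sum_tN_t\ge c\,m^{1/3}\Big(\frac{dR}{\varepsilon\ell}\Big)^{2/3}.$$

*Proof.* Every problem requires at least one round. Problems not specified below have $T=0$ and $f_t=0$.

(a) Fix a unit vector $e_1$ and put $f_t(\omega)=R\omega_te_1$ for $t\le d$. It suffices to force each of the three terms separately. Since $f_1(0)=0$, Lemma 5.1(a) with $\tau=\delta$ forces at least $\delta/(6\overline\rho\varepsilon)$ rounds on the first problem.

For the logarithmic term, use on each of the first $d$ problems an operator $Tx=\vartheta(\langle x,e_1\rangle)e_1$, where $\vartheta$ is a maximal monotone graph on $\mathbb R$. Put $I_{-1}=\mathbb R$ and $I_0=[-R,R]$. At query $k$, let $I_k$ be the end quarter of $I_{k-1}$ farther from $\langle\zeta_k,e_1\rangle$. Put $\gamma_i=|I_i|/(4\overline\rho)$.

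Answer with the step function that vanishes on $I_k$ and equals $\pm\gamma_i$ on $I_{i-1}\setminus I_i$ for $0\le i\le k$. The sign is positive to the right of $I_k$ and negative to the left, and jumps are filled in. The query is at distance at least $|I_k|>\overline\rho\gamma_k$ from $I_k$, so the answer has $\|y^k\|\ge\gamma_k$. Such graph points remain in all later graphs.

At least $\log_4(R/(2\overline\rho\varepsilon))$ rounds are therefore needed. The final graph has a zero in $[-R,R]$, so $L^*=0$. Together with $\sum_tN_t\ge m\ge d$, this proves (a).

(b) Put $c_0=\min\{1,(1200\overline\rho)^{-2/3}\}$ and

$$m'=\lfloor m/d\rfloor,\qquad N=\Big\lfloor c_0\Big(\frac{dR}{\varepsilon m\ell}\Big)^{2/3}\Big\rfloor.$$

If $N=0$, the bound $\sum_tN_t\ge m$ suffices. Otherwise let $D=\lceil100m'N\ell\rceil$. Since $m'N\le e^\ell$, we have $\log(2D)\le8\ell$.

Take $\Omega=\{1,\dots,D\}^d$. Divide the first $dm'$ problems into $d$ blocks of length $m'$, and put $f_t(\omega)=Re_{\omega_i}$ in block $i$.

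Within each block, apply Lemma 5.1(b) to the successive problems. Start with all $D$ indices and pass the surviving set from each problem to the next. At most $72m'N\ell<D$ indices are discarded. Some index therefore survives the whole block, and $L^*=0$. Finally,

$$11\,\overline\rho D\sqrt N\le1111\,\overline\rho\,(m/d)\,\ell N^{3/2}<R/\varepsilon.$$

Each of the $dm'\ge m/2$ problems thus requires at least $N+1$ rounds. □

**Remark 5.3.** (i) For $8\ell\le b\le m$, take $d=\lfloor b/(8\ell)\rfloor$ in part (b). The learning term of (1.4) is then optimal up to a factor $O(\ell^{5/3})$. The term $L^*/\varepsilon$ is necessary by Lemma 5.1(a).

(ii) Interpolating linearly between $Re_1,\dots,Re_D$ turns the family in part (b) into a piecewise affine family on $[0,1]^d$, bounded by $R$, with Lipschitz constant at most $Re^{8\ell}$. The polynomial price therefore also occurs in the setting of Corollary 4.5.

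## 6. Conclusion and Further Research

The separators of projective splitting carry enough information to learn deviations without solved examples. Suppose that an exact predictor exists. For affine families, the average number of rounds per problem is bounded once $m$ reaches $d\log(1+R/\varepsilon)$. For arbitrary finite families, the corresponding threshold is $bR/\varepsilon$ up to logarithms. Under the assumptions of Section 5, deterministic learners cannot improve these orders in the worst case, apart from logarithms in the second.

We have not determined whether randomization lowers the price for nonlinear families. Our constants are very large, and the grid in Corollary 4.5 is exponential in $d$. An implementation of case (A) by log-concave sampling, with practical constants, would be a natural next step toward applications such as treatment planning.
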